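# Reinforcement Learning with Exact Truthfulness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the reward is a sum of private valuations reported by strategic agents, and the transition kernel is unknown. The learner must maximize welfare over $K$ episodes under an incentive constraint: whatever the true kernel is, no agent may gain in expectation by misreporting. Existing mechanisms for unknown Markov decision processes meet this constraint only approximately. We propose an algorithm, called *debiased central path* (DCP), that meets it exactly, and prove an $O(S^9A^3\sqrt K\log^2K)$ bound on its regret with $S$ states and $A$ actions. The dependence on $K$ is optimal up to logarithms, and nothing is assumed about the kernel. We also show that expected utilities and revenue are within $\widetilde O(\sqrt K)$ of those of the VCG mechanism that knows the kernel. Our result is statistical: DCP is not computationally efficient.

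## 1 Introduction

A *dynamic mechanism* (Parkes and Singh, 2003; Bergemann and Välimäki, 2010) makes a sequence of decisions for agents with private preferences, in an environment whose state responds to those decisions. Examples include showing ads to a user whose attention changes, and sharing a fleet or a computing cluster. If the environment is a known *Markov decision process* (MDP), one can follow the optimal policy for the reported valuations and charge *Vickrey–Clarke–Groves* (VCG) prices. This maximizes welfare and is *truthful*.

In most applications the dynamics must be learned. Without incentives, this costs $\widetilde O(\sqrt K)$ regret in $K$ episodes (Azar et al., 2017). However, VCG prices are truthful because the policy is exactly optimal. A learned policy is not, and an agent can influence the learner's errors through its report. Mechanisms for unknown MDPs have therefore settled for *approximate* truthfulness (Lyu et al., 2022; Qiu et al., 2024). In the online mechanism of Qiu et al., both the regret and the possible gain from lying are $\widetilde O(K^{2/3})$.

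Exact truthfulness has been studied mainly for bandits. Babaioff et al. (2010) obtain it with $\widetilde O(\sqrt K)$ regret when each agent reports one number. Babaioff et al. (2013) allow reports to be vectors, and we adopt their notion of truthfulness. It requires the expected allocation to be the gradient of a convex function of an agent's report (Rochet, 1987). Being a gradient is an *equality* constraint, so accurate estimation alone cannot ensure it. In an MDP, even the set of achievable allocations is unknown. To our knowledge, it has been open whether an unknown MDP admits an exactly truthful mechanism with sublinear regret.

In this paper, we show that $\widetilde O(\sqrt K)$ regret is achievable. We formalize the problem in Section 2 and describe DCP in Section 3. Its main mode follows a regularized optimal policy with exponentially small bias. A rarely used calibration mode then cancels the remaining error exactly, within the same $K$ episodes. We analyze DCP in Section 4, add payments in Section 5, and compare with earlier work in Section 6.

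## 2 Problem Formulation

We write $\langle x,y\rangle=\sum_l x_ly_l$, without conjugation for complex vectors, and $\|\cdot\|$ for the Euclidean norm. Other operations and inequalities on vectors are entrywise.

The MDP has layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S\ge H$ states in total, and $A\ge2$ actions. We set $d=SA$. An episode starts at $s_1$ and moves from each layer to the next according to an unknown kernel $P$. States and actions are observed.

There are $n$ risk-neutral agents with quasi-linear utilities. Agent $i$ has a private valuation $b_i\in\mathcal B_i$ and earns $b_i(s,a)$ whenever $(s,a)$ is visited. Each agent reports once, before the first episode.

**Assumption 1.** Each $\mathcal B_i\subset\mathbb R^d_{\ge0}$ is closed under multiplication by numbers in $[0,1]$.

**Assumption 2.** The total reward $r=\sum_ib_i$ always lies in $[0,1/H]^d$.

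Let $\Pi$ be the set of the $A^S$ deterministic Markov policies. Let $q^\pi\in\mathbb R^d$ be the vector of visit probabilities of $\pi$, and put $V^\pi=\langle q^\pi,r\rangle$ and $V^*(r)=\max_\pi V^\pi$. An algorithm receives $r$ and plays $K\ge3$ episodes. We denote its expected total visit counts by $Q(r,P)$. The goal is to satisfy the ***truthfulness constraint***

$$\text{for every }P\text{ there is a convex }W_P\text{ with }\ Q(r,P)=\nabla W_P(r)\quad\forall r\in[0,1/H]^d, \tag{1}$$

while minimizing the regret $\mathcal R(K)=KV^*(r)-\langle Q(r,P),r\rangle$. Section 5 turns (1) into a mechanism that is truthful even for agents who know $P$.

**Notation.** Fix any $\pi_0\in\Pi$. A *plain pull* of $\pi$ plays one episode of $\pi$. A *centered pull* plays one episode of $\pi$ and one of $\pi_0$. Using the realized returns, they output a random bit with respective means

$$w_\pi=\tfrac12+\tfrac14V^\pi,\qquad \bar w_\pi=\tfrac12+\tfrac14(V^\pi-V^{\pi_0}).$$

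The trajectories are then discarded. A *batch* of $m$ pulls with i.i.d. policies $\pi_t\sim\nu$ and bits $Y_t$ gives the estimate

$$\hat w_\pi=\frac1m\sum_t\frac{Y_t\,\mathbb 1\{\pi_t=\pi\}}{\nu(\pi)},$$

which is unbiased when $\nu$ has full support.

The *polar form* $f^\circ(v_1,\dots,v_D)$ of a polynomial $f$ of degree at most $D$ is the unique symmetric map that is affine in each argument and satisfies $f^\circ(v,\dots,v)=f(v)$. If its arguments are independent with mean $v$, its expectation is $f(v)$.

## 3 Debiased Central Path Algorithm

DCP is shown in Algorithm 1. With $C_0$ a large absolute constant, its parameters are

$$\rho=\frac1{8S},\quad\kappa=\frac{\rho^2}{64},\quad\tau=\frac\kappa{32},\quad\zeta=\frac\tau{2\rho},\quad\beta=\frac\zeta{2\sqrt d},\quad\epsilon=\frac\tau{80d},$$

$$D=\lceil25Sd\log_2K\rceil,\quad L=4D\ln K,\quad\lambda_*=\frac{C_0d^2S^6\ln^2K}{\sqrt K},\quad\gamma=\frac{\epsilon d\lambda_*}{SH}.$$

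If $d\lambda_*>1$, DCP always plays $\pi_0$, which satisfies (1) and has regret at most $Kd\lambda_*$. From now on we assume $d\lambda_*\le1$.

Let $\lambda_j=\lambda_*(1+\beta)^{J-j}$, where $J$ is the least integer for which $\lambda_1\ge2H/\zeta$. For $j\le J$, set $m_j=\lceil L(160/(\tau\lambda_j))^2\rceil$ and $N_j=Dm_j$. Let $N=\sum_{j\le J}N_j$.

> **Algorithm 1: Debiased Central Path (DCP)**
>
> **With probability $1-1/K$ (main mode):**
> 1. Explore without using $r$, and build the set $\mathcal X$ *(see Eq. 2)*.
> 2. Let $c_1$ be the analytic center of $\mathcal X$, and $\nu_1=p_{c_1}$. Repeat Lines 3–4 for $j=1,\dots,J$.
> 3. Draw $D$ batches of $m_j$ plain pulls from $\nu_j$, giving $\hat w_j=(\hat w_{j,1},\dots,\hat w_{j,D})$.
> 4. Test the batches and compute $c_{j+1}$ and $\nu_{j+1}$ *(see Eq. 5)*.
> 5. Draw the policies of the remaining $N_{J+1}$ episodes from $\nu_{J+1}$.
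>
> **With probability $1/K$ (calibration mode):**
>
> 6. Run a random probe, and then one correction episode *(see Eq. 6)*.
> 7. Make a centered pull of a uniformly random $\pi\in\Pi$. If the bit is 1, play $\pi$ once more. Play $\pi_0$ thereafter.

***Line 1 of DCP:*** Let $m_{\rm th}=3L(12H/\epsilon)^2$ and $m_{\rm ex}=\lceil4dSm_{\rm th}/\gamma\rceil$. We build a sub-stochastic kernel $\hat P$ layer by layer. For each $(s,a)$ outside the last layer, we play $m_{\rm ex}$ episodes of a policy that maximizes the $\hat P$-probability of reaching $s$ and takes $a$ there. If $(s,a,s')$ occurs at least $m_{\rm th}$ times in these episodes, we *keep* it and let $\hat P(s'|s,a)$ be its empirical conditional frequency. Otherwise $\hat P(s'|s,a)=0$. This takes a fixed number $M_0\le dm_{\rm ex}$ of episodes.

Let $\mathcal X$ be the set of strictly positive solutions of

$$\sum_ax_{sa}=\mathbb 1\{s=s_1\}+\gamma+\sum_{\tilde s,\tilde a}x_{\tilde s\tilde a}\hat P(s|\tilde s,\tilde a)\qquad\forall s. \tag{2}$$

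It is nonempty, and $\|x\|_1\le H(1+S\gamma)\le2H$ on it. Let $x^\pi$ be the nonnegative solution supported on the pairs $(s,\pi(s))$, and let $\mathcal L$ be the solution space of the homogeneous system. A point $x\in\mathcal X$ defines the distribution

$$p_x(\pi)=\prod_s\frac{x_{s,\pi(s)}}{\sum_ax_{sa}}.$$

Around $c\in\mathcal X$ we use complex coordinates $z=c(1+y)$, with $y$ in $E_c=\{y\in\mathbb C^d:cy\in\mathcal L+\mathrm i\mathcal L\}$. Gradients in $y$ are taken within $E_c$. Propositions 1–3 are proved in Appendix A.

**Proposition 1.** *If $\|y\|\le2\rho$, then $\sum_\pi p_z(\pi)=1$, $\sum_\pi p_z(\pi)x^\pi=z$, and $|p_z|\le2p_c$. If $\|y\|\le\rho$, then $|p_z-p_c|\le p_c/2$.*

For $u\in\mathbb C^\Pi$, define

$$F_{c,u}(y)=\langle u,p_{c(1+y)}-p_c\rangle,\qquad\|u\|_c=\sup_{y\in E_c,\ \|y\|\le\rho}|F_{c,u}(y)|\ \le\ \tfrac12\langle|u|,p_c\rangle. \tag{3}$$

This is a seminorm, and it vanishes on constant vectors.

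***Lines 2–5:*** Let $\phi(x)=\sum_{s,a}\ln x_{sa}$, shifted by a constant so that its maximum over $\mathcal X$ is zero. Its maximizer is the analytic center $c_1$. Our target allocation is the gradient of the convex function

$$G_\lambda(v)=\max_{x\in\mathcal X}\ \langle v,p_x\rangle+\lambda\phi(x),\qquad v\in\mathbb R^\Pi. \tag{4}$$

Define $o_{c,\lambda}\in\mathbb R^\Pi$ by $o_{c,\lambda}(\pi)=-\lambda\langle1/c,x^\pi\rangle$. At $v=o_{c,\lambda}$, Proposition 1 shows that the objective in (4) is strictly concave with maximizer $c$. Around this point, $G_\lambda$ has a holomorphic extension.

**Proposition 2.** *On $\mathcal U=\{v\in\mathbb C^\Pi:\|v-o_{c,\lambda}\|_c<\kappa\lambda\}$ there is a holomorphic function $G_{c,\lambda}(v)=\lambda\phi(c)+\langle v,p_c\rangle+\Gamma(v)$ such that:*

*(a) $|\Gamma|\le\lambda$ and $|\nabla\Gamma|\le p_c/2$, and both vanish at $o_{c,\lambda}$;*

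*(b) $G_{c,\lambda}$ is convex on the real points of $\mathcal U$;*

*(c) $G_{c,\lambda}=G_\lambda$ on a real neighborhood of every point $o_{c',\lambda}\in\mathcal U$ with $c'\in\mathcal X$.*

Let $T_{c,\lambda}$ be the degree-$D$ Taylor polynomial of $G_\lambda$ at $o_{c,\lambda}$. We abbreviate $T_j=T_{c_j,\lambda_j}$ and $o_j=o_{c_j,\lambda_j}$. The test in Line 4 passes if $\|\hat w_{j,k}-o_j\|_{c_j}\le\tau\lambda_j$ for all $k$. In that case we set

$$\nu_{j+1}=(\nabla T_j)^\circ(\hat w_j),\qquad c_{j+1}=c_j(1+y_j),\qquad y_j=\lambda_j^{-1}\nabla F_{c_j,\,\hat w_{j,1}-o_j}(0). \tag{5}$$

Thus $\nu_{j+1}$ is a debiased estimate of the target allocation, and $y_j$ is an approximate Newton step. If the test fails, we set $c_{j+1}=c_j$ and $\nu_{j+1}=p_{c_j}$.

**Proposition 3.** *In every run, each $\nu_j$ is a distribution with $p_{c_j}/2\le\nu_j\le3p_{c_j}$, and $|\phi(c_j)|\le K^2$. Moreover,*

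$$M_0+N\le K/10,\qquad M_0\le Kd\lambda_*,\qquad\textstyle\sum_{j\le J}N_j\lambda_j\le K\lambda_*,$$

$$d,\lambda_1\le K,\qquad\kappa\lambda_*\ge K^{-1/2},\qquad\rho\sqrt d/\kappa\le\sqrt K,\qquad\epsilon d\lambda_*\ge1/K.$$

***Line 6:*** Let $M=\lfloor K/2\rfloor$. The *count vector* $\sigma$ of $M$ trajectories records how often each triple $(s,a,s')$ occurs. We put $\sigma(s,a)=\sum_{s'}\sigma(s,a,s')$. The set $\Sigma$ of all count vectors has size at most $K^{Sd}$.

The *probe* for $\sigma$ plays $M$ episodes. On successive visits to $s$, it takes actions from a fixed list in which $a$ occurs $\sigma(s,a)$ times, and it follows $\pi_0$ once the list runs out. It *succeeds* if its own count vector is $\sigma$. Let $B_\sigma(P)$ be the probability of success.

Line 6 draws $\sigma\in\Sigma$ and $\pi\in\Pi$ uniformly and independently, and runs the probe. It then plays $\pi$ with probability

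$$\tfrac12+(K-1)\,|\Sigma|\,|\Pi|\;a_\pi(r,\sigma)\,\mathbb 1\{\text{success}\}, \tag{6}$$

and $\pi_0$ otherwise. The coefficients $a_\pi$ are defined in Lemma 5, which also shows that (6) lies in $[0,1]$.

These coefficients come from the next proposition. An *experiment* is a procedure that may know $r$ but not $P$, plays at most $M$ episodes, has finitely many possible transcripts, and outputs a number $Z$.

**Proposition 4.** *Suppose an experiment has $\mathbb E_P|Z|\le\alpha$ for every $P$. Then there are numbers $a(\sigma)$, independent of $P$, with $|a(\sigma)|\le\alpha K^{Sd}$ and $\mathbb E_P[Z]=\sum_\sigma a(\sigma)B_\sigma(P)$ for every $P$.*

*Proof.* Draw in advance an i.i.d. list of next states for each pair $(s,a)$. By induction over layers, the probe succeeds exactly when the first $\sigma(s,a)$ entries of every list have counts $\sigma(s,a,\cdot)$. Hence $B_\sigma(P)=C_\sigma P^\sigma$, where $C_\sigma$ is a product of multinomial coefficients and $P^\sigma=\prod P(s'|s,a)^{\sigma(s,a,s')}$.

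Let $P_\sigma$ be the empirical kernel of $\sigma$, chosen arbitrarily on unvisited pairs. A count of $m$ draws over $S$ symbols has probability at least $(m+1)^{-S}$ under its own empirical law (Cover and Thomas, 2006, Theorem 11.1.4). So $B_\sigma(P_\sigma)\ge K^{-Sd}$.

Pad the experiment to $M$ episodes. A transcript $\omega$ has probability $h(\omega)P^{\sigma(\omega)}$, where $h\ge0$ does not depend on $P$. The choice $a(\sigma)=C_\sigma^{-1}\sum_{\omega:\sigma(\omega)=\sigma}h(\omega)Z(\omega)$ gives the identity. The bound follows from $|a(\sigma)|B_\sigma(P_\sigma)\le\mathbb E_{P_\sigma}|Z|\le\alpha$. ∎

***Line 7:*** This line adds a small, strictly convex quadratic to the potential.

**Computational Complexity of DCP.** The algorithm works with vectors indexed by $\Pi$, assumes exact real arithmetic, and obtains $a_\pi$ by summing over transcripts. We make no claim of efficiency.

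**Remark 1.** Constraint (1) asks for the Jacobian of $Q$ to be both symmetric and positive semidefinite. The slack from Line 7 absorbs a small failure of the second condition, but cannot repair the first. Nor can the main mode repair it, because the error is concentrated on rare runs in which it is very large. Proposition 4 rewrites that error with coefficients that are *always* small, so a single episode can cancel it.

## 4 Regret and Truthfulness Analysis

This section proves our main result.

**Theorem 1 (Guarantees of DCP).** *DCP satisfies constraint (1). For every $P$ and $r$, its regret is*

$$\mathcal R(K)=O\big(S^9A^3\sqrt K\log^2K\big).$$

Bandits are a special case with $H=2$, so $\Omega(\sqrt K)$ regret is unavoidable even without (1) (Auer et al., 2002).

Fix $(r,P)$. Let $\Delta_{sa}\in[0,1]$ be the optimal value of state $s$ minus the optimal value of the pair $(s,a)$. Put $g=\Delta/4$ and $\ell_\pi=-\langle g,x^\pi\rangle$. The performance difference identity gives $w_\pi=w_*-\langle g,q^\pi\rangle$, where $w_*=\frac12+\frac14V^*(r)$. We begin with the following event, which is determined by Line 1:

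$$\mathcal E=\big\{\,|w_\pi-w_*-\ell_\pi|\le\epsilon(\langle g,x^\pi\rangle+d\lambda_*)\quad\forall\pi\,\big\}. \tag{7}$$

Lemmas 1–4 are proved in Appendix B.

**Lemma 1.** *$\mathbb P(\mathcal E)\ge1-e^{-L}$.*

Call $v\in[0,1]^\Pi$ *regular* if, for some constant $v_*$ and all $\pi$,

$$|v_\pi-v_*-\ell_\pi|\le\epsilon(\langle g,x^\pi\rangle+2d\lambda_*).$$

On $\mathcal E$, the vector $w$ is regular, and so is every $v$ with $\|v-\bar w\|_\infty\le1/K$. Call $c\in\mathcal X$ *$\lambda$-central* if $\|\ell-o_{c,\lambda}\|_c\le\tau\lambda/2$.

**Lemma 2.** *Let $c$ be $\lambda$-central. Then:*

*(a) $\langle g,c\rangle\le2d\lambda$;*

*(b) if $\lambda\ge\lambda_*$ and $v$ is regular, then $\|v-\ell\|_c\le\tau\lambda/40$;*

*(c) if $c'$ is also $\lambda$-central, then $\|o_{c',\lambda}-o_{c,\lambda}\|_c\le2\tau\lambda$.*

Lines 2–4 see only bits, so they can be run with any vector of bit means $v\in[0,1]^\Pi$. Call a run *good* if all tests pass and $c_j$ is $\lambda_j$-central for every $j\le J+1$.

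**Lemma 3.** *Condition on Line 1, and let the bit means be regular.*

*(a) Let $j\le J$, let $c$ be $\lambda_j$-central, and let $\nu\ge p_c/2$. With probability at least $1-e^{-L}/K$, a batch of $m_j$ pulls from $\nu$ satisfies $\|\hat w-\ell\|_c\le\tau\lambda_j/20$, and hence $\|\hat w-o_{c,\lambda_j}\|_c\le\tau\lambda_j$.*

*(b) The run is good with probability at least $1-e^{-L}$.*

The next lemma shows that the Taylor polynomial hardly depends on which central point is used.

**Lemma 4.** *(a) In every run, if $\langle|v_k|,p_{c_j}\rangle\le2$ for all $k$, then the polar forms of $T_j$ and $\partial_\pi T_j$ at $(v_1,\dots,v_D)$ have modulus at most $K^{2D}$.*

*Now let $\lambda\le K$ and $\|o_{c',\lambda}-o_{c,\lambda}\|_c\le2\tau\lambda$.*

*(b) If $\|v-o_{c,\lambda}\|_c\le6\tau\lambda$, then $T_{c',\lambda}-G_{c,\lambda}$ and its first partial derivatives have modulus at most $K2^{-D}$ at $v$.*

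*(c) If $\|v_k-o_{c,\lambda}\|_c\le\tau\lambda$ for all $k$, then the polar forms of $T_{c',\lambda}-T_{c,\lambda}$ and of its first partial derivatives at $(v_1,\dots,v_D)$ have modulus at most $4K2^{-D}$.*

We now construct the potential. Let $\mathbb E_v$ denote expectation when Line 1 is run under $P$ and Lines 2–4 are run with bit means $v$. Define

$$\Psi(v)=N_1\langle\mathbb E[\nu_1],v\rangle+\sum_{j=1}^JN_{j+1}\,\mathbb E_v[T_j(v)].$$

This is a polynomial of degree at most $N+D\le K$. It depends on $P$ but not on $r$. The expected numbers of plays in Lines 3–5 form the vector $\mu=\sum_{j\le J+1}N_j\mathbb E_w[\nu_j]$. We call $\eta=\nabla\Psi(\bar w)-\mu$ the *defect*.

**Lemma 5.** *There are numbers $a_\pi(r,\sigma)$, independent of $P$, such that $\eta_\pi=\sum_\sigma a_\pi(r,\sigma)B_\sigma(P)$ for all $P$, and $K|\Sigma||\Pi|\,|a_\pi(r,\sigma)|\le1/2$.*

*Proof.* Consider two runs of Lines 2–4 that share Line 1 and are otherwise independent. The *real* run uses plain pulls. The *shadow* run uses centered pulls, and we mark its quantities with a prime. Let $\mathbb E^{t,b}$ denote expectation when the $t$-th bit of the shadow run is overwritten by $b\in\{0,1\}$.

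Given Line 1, the probability of a sequence of policies and bits depends on $v$ only through one factor, $v_{\pi_t}$ or $1-v_{\pi_t}$, per pull. The product rule gives

$$\partial_\pi\big(\mathbb E_v[T_j(v)]\big)\big|_{v=\bar w}=\mathbb E[\partial_\pi T_j'(\bar w)]+\sum_{t\le N}\sum_b(2b-1)\,\mathbb E^{t,b}\big[\mathbb 1\{\pi_t'=\pi\}T_j'(\bar w)\big].$$

We may replace $T_j'$ by $T_j'-T_j$ in the double sum, because the joint law of $(\pi'_t,T_j)$ does not depend on $b$.

Next, $G_\lambda(v+t\mathbf 1)=G_\lambda(v)+t$, and $T_j$ inherits this identity. So $\nabla T_j(\bar w)=\nabla T_j(w)$, which is the conditional mean of $(\nabla T_j)^\circ(\hat w_j)$. Therefore

$$\begin{aligned}\eta_\pi=\sum_{j=1}^JN_{j+1}\Big(&\underbrace{\mathbb E\big[(\partial_\pi T_j)^\circ(\hat w_j)-\nu_{j+1}(\pi)\big]}_{(\mathrm I)}+\underbrace{\mathbb E\big[\partial_\pi(T_j'-T_j)(\bar w)\big]}_{(\mathrm{II})}\\&+\sum_{t,b}(2b-1)\underbrace{\mathbb E^{t,b}\big[\mathbb 1\{\pi'_t=\pi\}(T_j'-T_j)(\bar w)\big]}_{(\mathrm{III})}\Big).\end{aligned}\tag{8}$$

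Term (I) is the mean output of an experiment. To put (II) and (III) in this form, draw $D$ fresh batches of $m_j$ centered pulls from $(p_{c_j}+p_{c_j'})/2$. Then replace evaluation at $\bar w$ by the polar form at these batches, which leaves the means unchanged. Each experiment uses at most $M_0+5N\le K/2$ episodes. By Lemma 4(a), its output always satisfies $|Z|\le2K^{2D}$.

Suppose that $\mathcal E$ holds, both runs are good, and the fresh batches satisfy Lemma 3(a) at $c_j$. Then the output for (I) is zero. By Lemmas 2(c) and 4(c), the other outputs have modulus at most $4K2^{-D}$.

Since $\bar w\in[1/4,3/4]^\Pi$, overwriting one bit multiplies the probability of any sequence of policies and bits by at most 4. By Lemmas 1 and 3, our supposition therefore fails with probability at most $7e^{-L}=7K^{-4D}$. Thus, for *every* $P$,

$$\mathbb E_P|Z|\le4K2^{-D}+14K^{-2D}\le5K2^{-D}.$$

Apply Proposition 4 to each term, and let $a_\pi(r,\sigma)$ combine the resulting coefficients with the weights in (8). The absolute weights sum to at most $K(2+2N)\le K^2$. Since $|\Pi|\le K^S$ and $2^{-D}\le K^{-25Sd}$,

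$$K|\Sigma||\Pi|\,|a_\pi(r,\sigma)|\le5K^{4+S+2Sd}\,2^{-D}\le1/2.\qquad∎$$

**Lemma 6.** *For every $(r,P)$, we have $\nabla^2\Psi(\bar w)\succeq-I/(K|\Pi|)$.*

*Proof.* Fix a unit vector $u$, and put $v_t=\bar w+tu$ and $f(t)=\Psi(v_t)$ for $|t|\le1/K$. Let $c_j^*$ maximize $-\langle g,x\rangle+\lambda_j\phi(x)$ over $\mathcal X$. Then $\|\ell-o_{c_j^*,\lambda_j}\|_{c_j^*}=0$. On $\mathcal E$, each $v_t$ is regular. By Lemma 2(b) and Proposition 2(b), the function

$$f_0(t)=N_1\langle\mathbb E[\nu_1],v_t\rangle+\sum_jN_{j+1}\,\mathbb E\big[\mathbb 1_{\mathcal E}\,G_{c_j^*,\lambda_j}(v_t)\big]$$

is well defined and convex.

On $\mathcal E$, a good run has $|T_j(v_t)-G_{c_j^*,\lambda_j}(v_t)|\le K2^{-D}$, by Lemmas 2(c) and 4(b). The same bound holds with $c_j$ in place of $c_j^*$. Also $|G_{c_j,\lambda_j}(v_t)|\le K^3+1+K$, by Propositions 2(a) and 3. Since good runs exist, $|G_{c_j^*,\lambda_j}(v_t)|\le3K^3$ on $\mathcal E$.

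In every run, $|T_j(v_t)|\le K^{2D}$ by Lemma 4(a). Lemmas 1 and 3(b) now give

$$|f-f_0|\le K\big(K2^{-D}+2e^{-L}(K^{2D}+3K^3)\big)\le2K^22^{-D},$$

and in particular $|f|\le K^5$.

The polynomial $f$ has degree at most $K$. Markov's inequality for polynomials, applied three times on $[-1/K,1/K]$, gives $|f'''|\le K^{14}$. Take a second difference with step $h=K^{-S-16}$ and use the convexity of $f_0$:

$$f''(0)\ge-8K^22^{-D}h^{-2}-hK^{14}\ge-2K^{-S-2}\ge-\frac1{K|\Pi|}.$$

The second inequality uses $2^{-D}\le K^{-50S}$. ∎

*Proof of Theorem 1.* The mode probabilities, Line 1 and the probe do not use $r$. Every other episode plays a policy from $\Pi$. Hence

$$Q(r,P)=Q_0(P)+\sum_\pi\bar\mu_\pi\,(q^\pi-q^{\pi_0}),$$

where $Q_0(P)$ does not depend on $r$ and, by (6) and Line 7,

$$\bar\mu_\pi=\Big(1-\frac1K\Big)\Big(\mu_\pi+\sum_\sigma a_\pi(r,\sigma)B_\sigma(P)\Big)+\frac{3/2+\bar w_\pi}{K|\Pi|}.$$

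By Lemma 5, $\bar\mu=\nabla\Phi(\bar w)$ exactly, where

$$\Phi(v)=\Big(1-\frac1K\Big)\Psi(v)+\frac{3\langle\mathbf 1,v\rangle+\|v\|^2}{2K|\Pi|}.$$

The map $r\mapsto\bar w$ is affine, with $\nabla_r\bar w_\pi=(q^\pi-q^{\pi_0})/4$. So $Q=\nabla W_P$ for $W_P(r)=\langle Q_0(P),r\rangle+4\Phi(\bar w)$. By Lemma 6, the Hessian of $W_P$ is positive semidefinite on the whole cube. This proves (1).

For the regret, the calibration mode and the failure events of Lemmas 1 and 3(b) contribute $O(1)$, and Line 1 contributes at most $M_0$. On $\mathcal E$ and in a good run, (7), Proposition 3 and Lemma 2(a) bound the regret of an episode drawn from $\nu_j$ by

$$4\sum_\pi\nu_j(\pi)(w_*-w_\pi)\le4\big(6\langle g,c_j\rangle+d\lambda_*\big)=O(d\lambda_j).$$

Summing over $j\le J+1$ with Proposition 3 gives $O(Kd\lambda_*)$, which is the stated bound. ∎

## 5 Truthful Mechanisms

Payments must be computed from a single run, because the environment cannot be replayed. We use the following transformation. Independently for each agent, let $\chi_i=1$ with probability $1-\delta$. Otherwise let $\chi_i=U_i^{1/(1-\delta)}$, with $U_i$ uniform on $[0,1]$. Run the allocation rule once on the reports $(\chi_ib_i)_i$. Charge agent $i$ its reported value for the outcome, multiplied by $1$ if $\chi_i=1$ and by $1-1/\delta$ otherwise.

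**Theorem 2** (Theorems 2.1 and 3.1 in Babaioff et al., 2013). *Let Assumption 1 hold, and let the allocation rule be cyclically monotone in expectation in every environment. In the transformed mechanism, truthful reporting maximizes expected utility for every environment and all reports of the others. A truthful agent has nonnegative utility in every realization. Its expected utility is $\int_0^1\langle b_i,\widetilde Q(tb_i,b_{-i})\rangle\,dt$, where $\widetilde Q$ is the transformed expected allocation.*

Let $R\ge\sqrt K$ denote the regret bound of Theorem 1.

**Theorem 3.** *Apply the transformation to DCP with $\delta=1/(n\sqrt K)$. For every $P$, the mechanism is exactly truthful in expectation and individually rational in every realization. Under truthful reports:*

*(a) its welfare regret is at most $2R$;*

*(b) the expected utility of agent $i$ is within $3R\ln K$ of its VCG utility $K\big(V^*(r)-V^*(r-b_i)\big)$;*

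*(c) the expected revenue is within $(3n+2)R\ln K$ of the VCG revenue.*

*Proof.* The gradient of a convex function is cyclically monotone, so (1) lets us apply Theorem 2. The reports are altered with probability at most $n\delta=K^{-1/2}$, which gives (a). For the same reason, the expected utility of agent $i$ is within $\sqrt K$ of $W_P(r)-W_P(r-b_i)$.

Theorem 1, applied to the reward $tr$, gives

$$0\le KV^*(r)-\langle r,Q(tr,P)\rangle\le\min(K,R/t).$$

Integrating over $t\in[0,1]$ yields $0\le KV^*(r)-W_P(r)+W_P(0)\le1+R\ln K$. The same holds for $r-b_i$, which proves (b). Revenue is welfare minus total utility, so (c) follows. ∎

## 6 Related Work

The closest work on MDPs is that of Qiu et al. (2024), who extend the bandit mechanism of Kandasamy et al. (2023). They allow linear MDPs and agents who report realized rewards as they go, neither of which we cover. For tabular MDPs with one-time reports, we improve their $K^{2/3}$ welfare regret to $\sqrt K$, and their approximate truthfulness to exact truthfulness. The $\Omega(K^{2/3})$ lower bounds in these two papers concern the expected maximum of the realized welfare, agent and seller regrets. Theorem 3 bounds the three expectations separately, and its payments have large variance.

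For bandits, deterministic mechanisms that are truthful for every click realization suffer regret of order $K^{2/3}$ (Babaioff et al., 2009; Devanur and Kakade, 2009). Babaioff et al. (2010) avoid this through randomization. Gatti et al. (2014) study multiple slots, and Chen et al. (2026) study contexts. With vector-valued reports, Babaioff et al. (2013) show that a rule that is truthful for every realization essentially ignores the bids. This is why we take expectations over the environment. Their positive result improves on random allocation for some instances, but does not give sublinear regret.

Dughmi et al. (2017) obtain exact incentives under unknown means by combining regularization with Bernoulli factories. They draw an unbounded number of samples that do not affect the agents. Here the horizon is fixed, and every sample is part of the allocation.

Several of our tools are known:

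- Mixing in a strictly truthful rule is due to Nissim et al. (2012).
- Line 1 follows the crude exploration step of Qiao et al. (2022), and (7) is a form of gap-adjusted misspecification (Liu et al., 2023).
- Barrier methods for bandit feedback appear in Abernethy et al. (2008) and Lee et al. (2020). Our Newton analysis is that of Roos and Vial (1992).
- Removing bias with Taylor expansions on independent batches is standard in functional estimation (e.g., Koltchinskii and Li, 2023).

## 7 Conclusions

We showed that an unknown tabular MDP can be learned with $\widetilde O(\sqrt K)$ regret by an exactly truthful mechanism. Exact incentives therefore leave the optimal exponent of $K$ unchanged. We did not optimize the powers of $S$ and $A$. Finding the right powers, obtaining a polynomial-time algorithm, and removing the occasional rebates in the payment rule remain open.

## References

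- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark. *COLT*, 2008.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *EC*, 2009.
- M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with implicit payment computation. *EC*, 2010.
- M. Babaioff, R. Kleinberg, A. Slivkins. Multi-parameter mechanisms with implicit payment computation. *EC*, 2013. arXiv:1302.4138.
- D. Bergemann, J. Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.
- Y. Chen, S. Feng, S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.
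- N. Devanur, S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- N. Gatti, A. Lazaric, M. Rocco, F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. arXiv:1405.2484, 2014.
- K. Kandasamy, J. Gonzalez, M. Jordan, I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*, 2023.
- V. Koltchinskii, M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more. *NeurIPS*, 2020.
- C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
- B. Lyu, Z. Wang, M. Kolar, Z. Yang. Pessimism meets VCG. *ICML*, 2022.
- K. Nissim, R. Smorodinsky, M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
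- D. Parkes, S. Singh. An MDP-based approach to online mechanism design. *NIPS*, 2003.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- S. Qiu, B. Lyu, Q. Meng, Z. Wang, Z. Yang, M. Jordan. Learning dynamic mechanisms in unknown environments. *JMLR*, 2024.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*, 1987.
- C. Roos, J.-Ph. Vial. A polynomial method of approximate centers for linear programming. *Math. Program.*, 1992.

## Appendix A: Proofs of Section 3

We use a standard estimate. Let $f$ be holomorphic with $|f|\le B$ on $\{\|v-o\|_c<\varrho\}$, and let $f_k$ be its degree-$k$ Taylor term at $o$. Then, for all arguments,

$$|f_k(v)|\le B\Big(\frac{\|v-o\|_c}{\varrho}\Big)^k,\qquad|f_k^\circ(v_1,\dots,v_D)|\le B\Big(\frac{e\max_l\|v_l-o\|_c}{\varrho}\Big)^k, \tag{9}$$

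where the second bound is for $k\le D$. The first is Cauchy's estimate on a complex line. For the second, $f_k^\circ$ is the average, over $k$-subsets $I$ of the arguments, of

$$\frac1{k!}\,\mathbb E\Big[\Big(\prod_{l\in I}\varsigma_l\Big)f_k\Big(o+\sum_{l\in I}\varsigma_l(v_l-o)\Big)\Big],$$

with independent uniform signs $\varsigma_l$. Now apply the first bound and $k^k/k!\le e^k$.

### A.1 Proof of Proposition 1

The weights $p_z$ are a product over states, and the factors at each state sum to one. So $\sum_\pi p_z(\pi)=1$, and $\bar x=\sum_\pi p_z(\pi)x^\pi$ solves (2). The inflow of $x^\pi$ at $s$ depends only on the actions of $\pi$ in earlier layers. Hence $\bar x$ splits its inflow at $s$ in the same proportions as $z$. Induction over layers gives $\bar x=z$.

Each of the $S$ factors of $p_z(\pi)/p_c(\pi)$ has the form $(1+y_{sa})/(1+\bar y_s)$, where $\bar y_s$ is a weighted average of entries of $y$. Thus

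$$\Big|\frac{p_z(\pi)}{p_c(\pi)}-1\Big|\le\exp\Big(\frac{2S\|y\|}{1-\|y\|}\Big)-1.$$

This is at most $e^{2/3}-1<1$ when $\|y\|\le2\rho$, and at most $e^{2/7}-1<1/2$ when $\|y\|\le\rho$. ∎

### A.2 Proof of Proposition 2

Put $u=v-o_{c,\lambda}$. By Proposition 1, the objective in (4) at $c(1+y)$ equals $\lambda\phi(c)+\langle v,p_c\rangle+h_u(y)$, where

$$h_u(y)=F_{c,u}(y)+\lambda\sum_{s,a}\big(\ln(1+y_{sa})-y_{sa}\big).$$

Let $\mathrm{Proj}$ be the orthogonal projection onto $E_c$. Then $\nabla h_u(y)=\lambda(\Theta_u(y)-y)$, where

$$\Theta_u(y)=\mathrm{Proj}\Big(\frac{y^2}{1+y}\Big)+\lambda^{-1}\nabla F_{c,u}(y).$$

For $\|y\|\le\rho/2$, the first term has norm at most $\rho/30$. By Cauchy's estimate, the second has norm at most $2\kappa/\rho=\rho/32$. So $\|\Theta_u\|\le\rho/15$ there. Another Cauchy estimate bounds the derivative of $\Theta_u$ by $4/15$ on $\{\|y\|\le\rho/4\}$.

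Hence $\Theta_u$ contracts this ball into its interior and has a unique fixed point $y(u)$ in it. As a uniform limit of the iterates from $0$, the fixed point is holomorphic in $u$, and real when $u$ is real. Define $\Gamma(v)=h_u(y(u))$.

**(a)** We have $|\Gamma|\le\kappa\lambda+\lambda\|y(u)\|^2\le\lambda$. Since $y(u)$ is a critical point, $\nabla\Gamma=p_{c(1+y(u))}-p_c$, which Proposition 1 bounds. Finally, $y(0)=0$.

**(b)** For real $u$, the derivative bound makes $h_u$ concave on the real ball of radius $\rho/4$. So $\Gamma$ is the maximum of $h_u$ over that ball, which is a maximum of affine functions of $u$.

**(c)** At $v=o_{c',\lambda}$, the objective in (4) is strictly concave, and its only critical point is $c'$. So $c'=c(1+y(u))$, with $y(u)$ interior to the ball. A small real change of $v$ changes the objective by a uniformly small amount. All global maximizers therefore stay near $c'$. They are critical points in the ball, so they equal the fixed point. ∎

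### A.3 Proof of Proposition 3

We have $1/\tau=O(S^2)$, $1/\beta=O(S\sqrt d)$, $1/\epsilon=O(dS^2)$, $D=O(Sd\ln K)$ and $L=O(Sd\ln^2K)$. Also $\lambda_1\le4H/\zeta$, so $\tau\lambda_1\le1$ and rounding at most doubles $m_j$. Summing geometric series gives

$$M_0=O\Big(\frac{d^5S^{12}\ln^2K}{\lambda_*}\Big),\qquad N\lambda_*\le\sum_{j\le J}N_j\lambda_j=O\Big(\frac{DL}{\tau^2\beta\lambda_*}\Big)=O\Big(\frac{S^7d^{5/2}\ln^3K}{\lambda_*}\Big).$$

These are $O(Kd\lambda_*/C_0^2)$ and $O(K\lambda_*/C_0^2)$, respectively. Together with $d\lambda_*\le1$, that is, $\sqrt K\ge C_0d^3S^6\ln^2K$, they give all the numerical claims when $C_0$ is large.

The bounds on $\nu_j$ are immediate for $j=1$ and after a failed test. Suppose test $j$ passes. Then (9) and Proposition 2(a) give

$$|\nu_{j+1}-p_{c_j}|\le\tfrac12p_{c_j}\sum_{k\ge1}(e/32)^k\le p_{c_j}/20.$$

The entries of $\nu_{j+1}$ sum to one, because $\sum_\pi\partial_\pi T_j\equiv1$. By Cauchy's estimate, $\|y_j\|\le\tau/\rho\le\rho$. So $c_{j+1}\in\mathcal X$, and $p_{c_{j+1}}/p_{c_j}\in[1/2,3/2]$ by Proposition 1. This proves the bounds on $\nu_{j+1}$. Finally, $\phi(c_1)=0$, and each of the $J\le K$ steps changes $\phi$ by at most $d$. ∎

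## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 1

Let $\epsilon_1=\epsilon/(12H)$. Given the past, each pair count and triple count in Line 1 is a binomial variable $X$, with mean $\bar X$ say. By Bernstein's inequality and a union bound, with probability at least $1-e^{-L}$ all of them satisfy

$$|X-\bar X|\le2\sqrt{\bar XL}+2L\le\epsilon_1(\bar X+m_{\rm th}).$$

Then $X\ge m_{\rm th}$ implies $|\ln(X/\bar X)|\le3\epsilon_1$, and $X<m_{\rm th}$ implies $\bar X\le2m_{\rm th}$.

Let $\tilde P$ equal $P$ on kept triples and zero elsewhere. Let $\tilde q^\pi$ and $\hat q^\pi$ be the visit probabilities under $\tilde P$ and $\hat P$. On kept triples, $|\ln(\hat P/P)|\le6\epsilon_1$. Hence $\tilde q^\pi$ and $\hat q^\pi$ agree within a factor $e^{\epsilon/2}$, and

$$|\tilde q^\pi-\hat q^\pi|\le\epsilon\hat q^\pi\le\epsilon x^\pi.$$

It also follows that the policy used for $(s,a)$ reaches $s$ with probability at least $\frac12\max_\pi\tilde q^\pi_{sa}$. So a discarded triple satisfies $\tilde q^\pi_{sa}P(s'|s,a)\le4m_{\rm th}/m_{\rm ex}$ for every $\pi$. Summing over the first discarded triple of a trajectory, any policy uses one with probability at most $\gamma$. Thus $\|q^\pi-\tilde q^\pi\|_1\le H\gamma$.

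The sources $\gamma$ in (2) give $\|x^\pi-\hat q^\pi\|_1\le SH\gamma$. Since $0\le g\le1/4$,

$$|\langle g,q^\pi-x^\pi\rangle|\le\epsilon\langle g,x^\pi\rangle+SH\gamma,$$

which is (7). ∎

### B.2 Proof of Lemma 2

By Proposition 1, $F_{c,\,\ell-o_{c,\lambda}}(y)=\langle\lambda\mathbf 1-cg,y\rangle$. So $c$ is $\lambda$-central exactly when $y^*=\mathrm{Proj}(\mathbf 1-cg/\lambda)$ satisfies

$$\|y^*\|=\min_{\tilde g\in g+\mathcal L^\perp}\|\mathbf 1-c\tilde g/\lambda\|\le\zeta. \tag{10}$$

**(a)** The minimizer $\tilde g$ satisfies $0\le c\tilde g\le2\lambda$. Let $\pi^*$ be optimal at every state, so that $\langle g,x^{\pi^*}\rangle=0$. Then $\langle g,c\rangle=\langle\tilde g,c-x^{\pi^*}\rangle\le2d\lambda$.

**(b)** By (3), Proposition 1 and part (a),

$$\|v-\ell\|_c\le\tfrac\epsilon2\big(\langle g,c\rangle+2d\lambda_*\big)\le2\epsilon d\lambda=\tau\lambda/40.$$

**(c)** Centrality says that $|\langle1/c-g/\lambda,\xi\rangle|\le\zeta\|\xi/c\|$ for all $\xi\in\mathcal L$, and likewise for $c'$. Take $\xi=c'-c$ and $t=\|\xi/\sqrt{cc'}\|$. Every entry of $\sqrt{c/c'}$ and of $\sqrt{c'/c}$ is at most $1+t$, so

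$$t^2=\langle1/c-1/c',\xi\rangle\le2\zeta t(1+t).$$

Hence $t\le1/4$ and $c\le2c'$. It follows that $|\langle1/c'-g/\lambda,\xi\rangle|\le2\zeta\|\xi/c\|$ for all $\xi\in\mathcal L$, that is, $\|\ell-o_{c',\lambda}\|_c\le\tau\lambda$. The triangle inequality finishes the proof. ∎

### B.3 Proof of Lemma 3

**(a)** Write $m=m_j$, and let $v$ be the bit means. For fixed $\|y\|\le\rho$, the value $F_{c,\hat w}(y)$ is an average of $m$ i.i.d. terms of modulus at most 1, with mean $F_{c,v}(y)$. By Hoeffding's inequality for the real and imaginary parts, the deviation exceeds $\sqrt{8L/m}$ with probability at most $4e^{-2L}$.

By Proposition 1 and Cauchy's estimate, $F_{c,\hat w-v}$ is $(6/\rho)$-Lipschitz on this ball. The ball has a $(\rho/m)$-net of size at most $(3m)^{2d}$. So, except with probability $4(3K)^{2d}e^{-2L}\le e^{-L}/K$,

$$\|\hat w-v\|_c\le\sqrt{8L/m}+6/m\le4\sqrt{L/m}\le\tau\lambda_j/40.$$

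Adding Lemma 2(b) gives the first claim, and centrality gives the second.

**(b)** At the analytic center, $\mathrm{Proj}(\mathbf 1)=0$. So $\|y^*\|\le2H/\lambda_1\le\zeta$, and $c_1$ is $\lambda_1$-central.

Suppose $c_j$ is $\lambda_j$-central and its batches satisfy (a). Then the test passes. Write $y^*=\mathbf 1-c_j\tilde g/\lambda_j$ as in (10). By Cauchy's estimate, $y_j=y^*+\xi$ with $\|\xi\|\le\tau/(20\rho)=\zeta/10$. A direct calculation gives

$$\mathbf 1-c_{j+1}\tilde g/\lambda_{j+1}=(1+\beta)\big((y^*)^2-\xi(1-y^*)\big)-\beta\mathbf 1.$$

The norm of this vector is at most $(1+\beta)(\zeta^2+\zeta/5)+\zeta/2\le\zeta$. By (10), $c_{j+1}$ is $\lambda_{j+1}$-central. A union bound over the at most $K$ batches completes the induction. ∎
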